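# Ill-Conditioned Distributed Least Squares Needs $d^2\log\kappa$ Bits at High Accuracy or in Few Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many bits the agents of a server-agent network must send to solve a linear least squares problem with $d$ unknowns and condition number $\kappa$ to accuracy $\varepsilon\le 1/2$. Messages, local computation and randomization are unrestricted. For large $d$ and $\kappa$ above a fixed power of $d$, we prove that $\Omega(d^2\log\kappa)$ bits are necessary in two situations: when $\kappa/\varepsilon\ge d^d$, whatever the number of rounds, and when the number of rounds is below a small constant times $\log(\kappa/\varepsilon)/\log d$. This is the cost of transmitting a full preconditioner. In both situations, a preconditioned iteration is optimal up to a constant for a fixed number of agents. As a consequence, minimizing a sum of two Lipschitz convex functions to accuracy $\varepsilon\le d^{-d}$ takes $\Omega(d^2\log(1/\varepsilon))$ bits. In that range, this improves the lower bound of Tsitsiklis and Luo by a factor of $d$ and is tight within a factor of $\log d$.

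## I. Introduction

When the data of an optimization problem are spread over several machines, the links between them are often the scarce resource. Preconditioned methods save rounds on such links, and they pay by sending matrices in place of vectors. This paper asks whether that payment can be avoided.

Consider a server and $N\ge2$ agents. Agent $i$ holds $A_i\in\mathbb R^{n_i\times d}$ and $b_i\in\mathbb R^{n_i}$. The server seeks the minimizer $x^*$ of the least squares (LS) cost

$$F(x)=\sum_{i=1}^N\tfrac12\|A_ix-b_i\|^2=\tfrac12\|\mathbf Ax-\mathbf b\|^2 .$$

We normalize the data so that

$$\kappa^{-1}I\preceq\mathbf A^T\mathbf A\preceq I,\qquad\|\mathbf b\|\le1. \tag{1}$$

A vector $\hat x$ is an *$\varepsilon$-solution* if $\|\mathbf A(\hat x-x^*)\|\le\varepsilon$. The zero vector is always a $1$-solution.

In a *protocol*, the agents send bits to the server. Each bit is an arbitrary function of its sender's data, all earlier bits, and shared randomness. The earlier bits and the randomness determine who speaks next, when to stop, and the output. Messages from the server are therefore free. In one *round*, each agent sends at most one message. A protocol *solves* the problem if, on every input satisfying (1), it returns an $\varepsilon$-solution with probability at least $1/2$. Its cost is the largest total number of bits sent.

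Our starting point is the work of Liu and Chakrabarti [1]. They accept $d\times d$ messages in return for a small iteration count, and they expect this to be effective for large condition numbers. A matrix accurate enough to invert takes about $d^2\log\kappa$ bits. A solution takes only $O(d\log(d\kappa/\varepsilon))$ bits to write down, which leaves room for a saving by a factor of up to $d$.

Let $d$ be large, let $\kappa$ exceed a fixed power of $d$, let $\varepsilon\le1/2$, and put

$$\Lambda=\frac{\log(\kappa/\varepsilon)}{\log d},$$

with logarithms to base 2. The contributions are the following.

- Every protocol sends $\Omega(d\min\{d,\Lambda\}\log\kappa)$ bits. In particular, for $\kappa\ge d^d$, merely halving the residual of a square system costs $\Omega(d^2\log\kappa)$ bits.
- Every protocol with fewer than a small constant times $\Lambda$ rounds sends $\Omega(d^2\log\kappa)$ bits.
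- For fixed $N$, the optimal cost is $\Theta(d^2\log\kappa+d\log(1/\varepsilon))$ whenever $\Lambda\ge d$ or the above round limit is imposed.
- For accuracy $\varepsilon\le d^{-d}$, the communication complexity of two-party Lipschitz convex minimization [3] is determined within a factor of $\log d$.

Section II reviews earlier work. Section III gives a matching protocol and the hard problems. Section IV proves the lower bounds, Section V applies them, and Section VI concludes.

## II. Background

### A. IPG & IPG-SOR

Write $H=\mathbf A^T\mathbf A$ and $g(t)=\nabla F(x(t))$. Iteratively preconditioned gradient-descent (IPG) [2] and its over-relaxed variant IPG-SOR [1] have the form

$$K(t+1)=K(t)-P\,[(H+\beta I)K(t)-I],\qquad x(t+1)=x(t)-K(t+1)g(t).$$

In IPG, $P$ is a scalar step size. In IPG-SOR, it is the inverse of a triangular splitting matrix, which the server builds after collecting $\mathbf A$. Both methods exchange about $d^2$ real numbers per agent and round. With full-rank data and $\beta=0$, both converge superlinearly in exact arithmetic.

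### B. Related Work

Tsitsiklis and Luo [3] introduced the bit complexity of distributed convex minimization. For Lipschitz functions they proved a lower bound of order $d\log(1/\varepsilon)$ and an upper bound quadratic in $d$, leaving the gap open. Later bounds for approximate optimization capture the dependence on the number of agents [5], [6].

Vempala, Wang and Woodruff [4] proved a bound of order $d^2p$ for solving systems with $p$-bit coefficients exactly. There the answer itself has about $d^2p$ bits. Quadratic bounds are also known over finite fields [8], for one round [7], and for one pass over the data [9]. The iteration bounds of [7], [10], [11] restrict the local operations or the access to the matrix. To our knowledge, no published bound for approximate LS contains the product $d^2\log\kappa$ with unrestricted messages and rounds.

The protocol in Section III-A follows known ideas on quantized preconditioning [5], [12] and is included to show tightness. Three tools in the lower bound also have precedents. Lemma 2 adapts the rectangle argument of Romashchenko and Zimand [13]. The conditioning in Lemma 3 resembles direct-sum arguments [14]. Lemma 4 counts tuples of points on a plane, in the spirit of Drury [15].

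## III. Proposed Approach

### A. Steps of a Preconditioned Protocol

Let $\rho=1/(2dN\kappa)$ and $r_t=\sqrt\kappa\,\rho^t$. Each agent first sends an entrywise rounding $\hat H_i$ of $A_i^TA_i$ with $\|\hat H_i-A_i^TA_i\|\le\rho/(4N\kappa)$. The server sets $K=(\sum_i\hat H_i)^{-1}$, $x(0)=0$ and $\hat g_i(-1)=0$. Iteration $t$ has two steps.

**Step 1:** Agent $i$ computes $g_i(t)=A_i^T(A_ix(t)-b_i)$. It sends a rounding of $g_i(t)-\hat g_i(t-1)$, from which the server forms $\hat g_i(t)$ with error at most $r_{t+1}/(8N\kappa)$.

**Step 2:** The server rounds $-K\sum_i\hat g_i(t)$ with error at most $r_{t+1}/4$. It broadcasts the result, which is added to $x(t)$ to give $x(t+1)$.

### B. Protocol Complexity

**Proposition 1.** This protocol finds an $\varepsilon$-solution in at most $2+\log(\kappa/\varepsilon)/\log(2\kappa)$ rounds. It uses $O(d^2\log(dN\kappa)+d\log(1/\varepsilon))$ bits per agent, counting both directions.

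*Proof:* We have $\|K\|\le2\kappa$, $\|I-KH\|\le\rho/2$ and $\|x^*\|\le r_0$. If $\|x(t)-x^*\|\le r_t$, then

$$\|x(t+1)-x^*\|\le\tfrac12\rho r_t+\tfrac14r_{t+1}+\tfrac14r_{t+1}=r_{t+1}.$$

Thus $\lceil\log(\sqrt\kappa/\varepsilon)/\log(1/\rho)\rceil$ iterations suffice. Every increment sent in iteration $t$ has norm $O(r_{t-1})$, so each of its coordinates takes $O(\log(dN\kappa))$ bits. The same is true of each entry of $\hat H_i$. ∎

### C. Hard Problems

Let $\eta>0$ be a sufficiently small absolute constant. Constants in $O(\cdot)$ do not depend on $\eta$. Set

$$k=\Big\lfloor\frac{d-1}{22}\Big\rfloor,\quad m=20k,\quad W=\Big\lceil\frac{\log(d\log\kappa)}{\eta}\Big\rceil,\quad q=2^W,$$

$$J=\Big\lfloor\frac{\log\kappa}{5W}\Big\rfloor,\quad\delta=q^{-J},\quad L=\min\Big\{k,\ J+\Big\lfloor\frac{\log(1/\varepsilon)}{W}\Big\rfloor\Big\}.$$

Assume $d\ge c_0$ and $\kappa\ge d^{c_0}$, where $c_0$ is large in terms of $\eta$. Then $J,L\ge1/\eta$, and $m^{O(1)}\le q^{O(\eta)}$. A *digit* means a digit in base $q$. We write $[y]_n=q^{-n}\lfloor q^ny\rfloor$ for entrywise truncation to $n$ digits.

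An *instance* consists of:

- $X\in[0,1)^{k\times m}$, $Y\in[0,1)^{m\times k}$ and $E\in[0,m^3)^{k\times k}$, with entries in $q^{-J}\mathbb Z$;
- $Z\in[0,1)^{k\times k}$, with entries in $q^{-2J}\mathbb Z$;
- $h\in[0,1)^k$, with entries in $q^{-1}\mathbb Z$.

Let $Q$ be the number of instances. Define

$$G=m^5I+E,\qquad U=Z+XY+\delta G,\qquad u=G^{-1}h.$$

Agent 1 holds $D_1=(X,Z,h)$, and agent 2 holds $D_2=(Y,U)$. Together these determine the instance. Any other agents hold no data, so their messages can be omitted.

Write $x=m^3(x_1,\dots,x_5)$, with blocks of sizes $k,m,k,1$ and $d-22k-1$. The square system $\mathbf Ax=\mathbf b$ is

$$\begin{aligned}&x_3-Xx_2-Zx_1-\delta hx_4=0,\\&x_2-Yx_1=0,\qquad x_3-Ux_1=0,\\&\delta^2x_4=1,\qquad x_5=0.\end{aligned}\tag{2}$$

The middle line belongs to agent 2, and the other lines belong to agent 1.

**Lemma 1.** System (2) satisfies (1). If $x$ is an $\varepsilon$-solution and $\varepsilon\le1/2$, then $\hat u=x_1/x_4$ satisfies $\|\hat u-u\|\le q^{-L}$.

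*Proof:* The coefficients in (2) are at most $m+2$ in absolute value, and $d\le2m$. Hence $\|\mathbf A\|\le2m(m+2)/m^3\le1$. For arbitrary right-hand sides $e_1,\dots,e_5$, in the order displayed, elimination gives

$$x_4=\delta^{-2}e_4,\qquad x_1=x_4u+\delta^{-1}G^{-1}(e_1+Xe_2-e_3).$$

Since $\|G^{-1}\|\le2m^{-5}$, it follows that $\|\mathbf A^{-1}\|^2\le m^{O(1)}\delta^{-4}\le q^{5J}\le\kappa$. For an $\varepsilon$-solution, $e_4\ge1/2$ and the other blocks have norm at most $\varepsilon$. Therefore $\|\hat u-u\|\le\delta\varepsilon\le q^{-L}$. ∎

### D. Remarks

Informally, the agents must solve the well-conditioned system $Gu=h$, whose matrix appears only after $J$ digits cancel in $U-Z-XY$. A short protocol reveals little about some position among those $J$ digits. We show that it must then learn the digits of $u$ in order, a few at a time. Each such stage reveals about $m$ new digits of information on the neglected position of $Y$. After about $L$ stages, that position cannot have been neglected after all.

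## IV. Communication Analysis

Consider a protocol of cost $B$ that solves the problem. Fix its randomness so that it succeeds on at least half of the instances. Pad every transcript to $B$ bits by letting the last speaker send zeros, and let $\pi_t$ denote the first $t$ bits. In the lemmas below we assume

$$B\le\eta k^2JW. \tag{3}$$

We use Kolmogorov complexity [16] to follow a single instance through the protocol. Fix a finite table listing the parameters, the transcript of each instance, and $[\hat u]_L$ for each transcript (with $\hat u=0$ if $x_4=0$). Let $\mathsf C(a\mid\sigma)$ be the length of a shortest program that prints $a$ given $\sigma$ and this table, **divided by $W$**. Complexity is thus measured in digits. Put

$$\mathsf I(a:b\mid\sigma)=\mathsf C(a\mid\sigma)+\mathsf C(b\mid\sigma)-\mathsf C(a,b\mid\sigma).$$

All objects below have descriptions of $d^{O(1)}\log\kappa$ bits. The usual logarithmic error terms, and the cost of specifying indices or complexity thresholds, are therefore $O(\eta)$. Relations between complexities are understood up to this error. We use three standard facts.

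- **(K1)** $\mathsf C(a,b\mid\sigma)=\mathsf C(a\mid\sigma)+\mathsf C(b\mid a,\sigma)$, and further conditions do not increase complexity.
- **(K2)** Fewer than $2q^n$ objects satisfy $\mathsf C(a\mid\sigma)\le n$, and they can be enumerated from $\sigma$ and $n$.
- **(K3)** If $a$ lies in a set of size at most $q^n$ that can be enumerated from $\sigma$, then $\mathsf C(a\mid\sigma)\le n$.

Expanding $\mathsf I(a,a':b\mid\sigma)$ in two ways by (K1) gives

$$\max\{\mathsf I(a:b\mid\sigma),\ \mathsf I(a':b\mid a,\sigma)\}\le\mathsf I(a':b\mid\sigma)+\mathsf C(a\mid a',\sigma). \tag{4}$$

We say that $\sigma$ *nearly determines* $a$ if $\mathsf C(a\mid\sigma)=O(\eta k)$. By (K3), approximating a vector $y$ of dimension $O(m)$ within $m^{O(1)}q^{-i}$ nearly determines $[y]_i$.

By (K2), the protocol succeeds on some instance with

$$\mathsf C(D_1,D_2)\ge\log_qQ-O(\eta). \tag{5}$$

We fix this instance from now on.

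For a position $j$ with $8\le j\le J-8$, define the coarse data

$$\bar X=[X]_{J-j},\quad\bar Y=[Y]_j,\quad\bar Z=[Z+X\bar Y]_J,\quad\Gamma=(\bar X,\bar Y,\bar Z),$$

and the remainders

$$\begin{aligned}X'&=q^{J-j}(X-\bar X),&Z'&=q^J(Z+X\bar Y-\bar Z),\\Y'&=q^j(Y-\bar Y),&U'&=q^J\big(U-\bar Z-\bar X(Y-\bar Y)\big).\end{aligned}$$

The entries of $X',Y',Z'$ lie in $[0,1)$, and $U'=G+Z'+X'Y'$. Given $\Gamma$, the data $D_1$ and $D_2$ are equivalent to $(X',Z',h)$ and $(Y',U')$, respectively. Define $v'$ and $w'$ by the first two equations in

$$v'=Y'u,\qquad w'=U'u,\qquad w'=X'v'+Z'u+h. \tag{6}$$

The third equation is then $Gu=h$. For $0\le t\le B$ and $0\le i\le L$, let

$$\sigma_{t,i}=\big(\Gamma,\ \pi_t,\ [u,v',w']_i\big).$$

### A. Lower Bound Proof

We first show that the agents' data are almost independent given $\sigma_{t,i}$.

**Lemma 2.** For all $j,t,i$, we have $\mathsf I(D_1:D_2\mid\sigma_{t,i})=O(\eta k)$.

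*Proof:* Fix $j,t,i$. For each value $\sigma$ of $\sigma_{t,i}$, let $\mathcal A_\sigma$ and $\mathcal B_\sigma$ be the sets of values of $D_1$ and $D_2$ among all instances that produce $\sigma$. We claim that

$$\sum_\sigma|\mathcal A_\sigma||\mathcal B_\sigma|\le m^{O(m)}Q. \tag{7}$$

The left side counts triples $(\sigma,D_1,D_2)$ with $D_1\in\mathcal A_\sigma$ and $D_2\in\mathcal B_\sigma$.

First count the possibilities for $(\Gamma,D_1,D_2)$ by specifying $X,Y,h,\bar Z,Z',U'$. The entries of $\bar Z-\bar X\bar Y$, $Z'$ and $U'-m^5I$ belong to $q^{-J}\mathbb Z$. They lie in $[0,1+m/q)$, $[0,1)$ and $[0,m^3+m+1)$, respectively. Since $q\ge m^3$, the count is at most

$$Q\,(1+m/q)^{k^2}\big(1+(m+1)/m^3\big)^{k^2}=O(Q).$$

The pair $(D_1,D_2)$ determines $\pi_t$ bit by bit. The truncated point in $\sigma$ satisfies each equation of (6) within $m^{O(1)}q^{-i}$. Moreover, $\|U'-Z'-X'Y'-m^5I\|\le m^5/2$, even when $D_1$ and $D_2$ come from different instances. The truncated point is therefore within $m^{O(1)}q^{-i}$ of the unique solution of (6). It has at most $m^{O(m)}$ possible values, which proves (7).

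List the values of $\sigma$ in decreasing order of $|\mathcal A_\sigma||\mathcal B_\sigma|$. By (7) and (K3),

$$\mathsf C(\sigma)\le\log_qQ-\log_q(|\mathcal A_\sigma||\mathcal B_\sigma|)+O(\eta k).$$

For our instance, (5) now gives $\mathsf C(D_1,D_2\mid\sigma)\ge\log_q(|\mathcal A_\sigma||\mathcal B_\sigma|)-O(\eta k)$. Finally, (K3) gives $\mathsf C(D_1\mid\sigma)+\mathsf C(D_2\mid\sigma)\le\log_q(|\mathcal A_\sigma||\mathcal B_\sigma|)$. ∎

Next we choose a position about which little is revealed. Let $v=Yu$, $w=Uu$, and

$$\Sigma=\big(\pi_B,[u,v,w]_{J+L}\big),\qquad\Delta=\frac{B}{JW}+\eta kL.$$

By (3), $\Delta\le2\eta k^2$. Let $Y''=q^{j-6}([Y]_j-[Y]_{j-6})$ hold the last six digits of $\bar Y$.

**Lemma 3.** There is a position $j$ such that, for all $t$ and $i$,

$$\mathsf C([M]_n\mid\sigma_{t,i},[u]_L)\ge nkm-O(\eta k^2)\quad\text{for }M\in\{X',Y'\},\ n\le8, \tag{8}$$

$$\mathsf C([Y'']_n\mid D_1,[Y]_{j-6},\Sigma)\ge nkm-O(\Delta)\quad\text{for }n\le6. \tag{9}$$

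*Proof:* Since $J,L\ge1/\eta$, we have $\mathsf C(\Sigma)\le B/W+O(k(J+L))=O(J\Delta)$.

By (5), $\mathsf C(Y\mid D_1)\ge Jkm$. The instance is also determined by $(X,Y,U,E,h)$, and $U$ has at most $(m+2)^{k^2}$ times as many possible values as $Z$. Hence $\mathsf C(X\mid D_2)\ge Jkm-O(\eta k^2)$.

For $1\le p\le J$, put

$$\nu_p=km-\mathsf C([Y]_p\mid[Y]_{p-1},D_1,\Sigma),\qquad\nu'_p=km-\mathsf C([X]_p\mid[X]_{p-1},D_2,\Sigma).$$

Each of these numbers is at least $-O(\eta)$. The chain rule, whose errors total $O(\eta J)$, gives $\sum_p\nu_p=O(J\Delta)$ and $\sum_p\nu'_p=O(J\eta k^2)$. By Markov's inequality, some $j\in[8,J-8]$ satisfies both

$$\sum_{p=j-5}^{j+8}|\nu_p|=O(\Delta),\qquad\sum_{p=J-j+1}^{J-j+8}|\nu'_p|=O(\eta k^2).$$

By (K1), this proves (9). It also proves the bound in (8) for $Y'$ conditioned on $(D_1,\bar Y,\Sigma)$, and for $X'$ conditioned on $(D_2,\bar X,\Sigma)$.

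It remains to change these conditions. The pair $(D_1,\bar Y)$ determines $\Gamma$. The pair $(D_2,\bar X)$ gives $\bar Y$ exactly and $\bar Z$ within $m^{O(1)}\delta$, so $\mathsf C(\Gamma\mid D_2,\bar X)=O(\eta k^2)$. Lastly,

$$v'=q^j(v-\bar Yu),\qquad w'=q^J\big(w-\bar Zu-\bar X(v-\bar Yu)\big),$$

so $(\Gamma,\Sigma)$ nearly determines $(\sigma_{t,i},[u]_L)$. ∎

Fix this $j$. The next lemma concerns a point near the graph of an almost incompressible matrix. If the point is somewhat uncertain along the graph, then one more digit of it carries much information about the graph.

**Lemma 4.** Let $\{d_1,d_2\}=\{k,m\}$ and $1\le n\le7$. Let $y\in\mathbb R^{d_1}$, $z\in\mathbb R^{d_2}$ and $M\in[0,1)^{d_2\times d_1}$. Suppose that:

1. $\sigma$ determines $[y,z]_i$;
2. $(V,\sigma)$ determines $M$ and a vector $z_*$, both rational, with $\|z-My-z_*\|_\infty\le mq^{-i-n-1}$;
3. $\mathsf C([M]_{n+1}\mid\sigma)\ge(n+1-10^{-4})km$;
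4. $\mathsf C([y]_{i+n}\mid V,\sigma)\ge d_1/10$.

Then $\mathsf I([y,z]_{i+n+1}:V\mid\sigma)\ge0.9\,d_2$.

*Proof:* Translate and rescale so that $i=0$ and $(y,z)$ lies in the unit cube. Let $\tau=q^{-n-1}$, $p=[y,z]_{n+1}$ and $\iota=\mathsf I(p:V\mid\sigma)$.

Let $\mathcal U$ be the set of points $\tilde p$ of the $\tau$-grid in the cube with $\mathsf C(\tilde p\mid\sigma)\le\mathsf C(p\mid\sigma)$. Let $\mathcal S$ consist of those $\tilde p=(\tilde y,\tilde z)\in\mathcal U$ for which

$$\|\tilde z-M\tilde y-z_*\|_\infty\le3m\tau,\qquad\mathsf C(\tilde p\mid[\tilde y]_n,V,\sigma)\le\mathsf C(p\mid[y]_n,V,\sigma).$$

The set $\mathcal S$ contains $p$ and can be enumerated from $(V,\sigma)$. Hence $\log_q|\mathcal S|\ge\mathsf C(p\mid V,\sigma)$, and

$$|\mathcal U|/|\mathcal S|\le q^{\iota+O(\eta)}. \tag{10}$$

By (K1), (K2) and assumption 4, each value of $[\tilde y]_n$ accounts for at most a fraction $q^{-d_1/10+O(\eta)}$ of $\mathcal S$.

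Let $r=\lfloor d_1/100\rfloor$. Call a tuple of points $(y_l,z_l)$, $l=0,\dots,r$, *spread* if each $y_l$ with $l\ge1$ has distance at least $q^{-n}$ from the affine hull of its predecessors.

Inside the unit cube, the $q^{-n}$-neighborhood of an affine subspace of dimension below $r$ is covered by $(3mq^n)^r$ balls of radius $2q^{-n}$. Each ball meets at most $5^{d_1}$ grid cells of side $q^{-n}$. Since $rn\le0.07d_1$, such a neighborhood contains $\tilde y$ for at most half of the points of $\mathcal S$. Choosing points one at a time, we find at least $(|\mathcal S|/2)^{r+1}$ spread tuples in $\mathcal S$.

Say that a matrix $\tilde M\in[0,1)^{d_2\times d_1}$ on the $\tau$-grid *fits* a tuple if

$$\|\tilde M(y_l-y_0)-(z_l-z_0)\|_\infty\le7m\tau\quad\text{for all }l.$$

The matrix $[M]_{n+1}$ fits every tuple from $\mathcal S$.

Now fix a spread tuple and a row index. Over the grid cells of all fitting rows, each inner product with $y_l-y_0$ ranges over an interval of length at most $16m\tau$. The vectors $y_l-y_0$ span a parallelepiped of volume at least $q^{-nr}$. The projection of these cells onto their span thus has volume at most $(16m/q)^r$. The projection of the unit cube onto the orthogonal complement has volume at most $m^{O(m)}$. Multiplying over the rows, the fraction of grid matrices that fit the tuple is at most $q^{-rd_2+O(\eta k^2)}$.

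Consider the grid matrices that fit at least $(|\mathcal S|/2)^{r+1}$ spread tuples from $\mathcal U$, with this threshold rounded down to a power of two. They include $[M]_{n+1}$ and can be enumerated from $\sigma$. Double counting, (10) and (K3) give

$$\mathsf C([M]_{n+1}\mid\sigma)\le(n+1)km-rd_2+(r+1)\iota+O(\eta k^2).$$

Use assumption 3, $km=d_1d_2$ and $r+1\ge d_1/100$ to obtain

$$\iota\ge\frac r{r+1}d_2-0.01d_2-O(\eta k)\ge0.9\,d_2.\qquad∎$$

We now pass uncertainty from one agent to the other and back.

**Lemma 5.** Fix $t$ and $i$. Write $\sigma=\sigma_{t,i}$ and $u_n=[u]_{i+n}$, and define $v'_n,w'_n$ in the same way. Provided no truncation index exceeds $L$, the following hold.

(a) If $1\le n\le7$ and $\mathsf C(v'_n\mid u_{n+1},D_1,\sigma)\ge m/10$, then $\mathsf C(u_{n+1}\mid D_l,\sigma)\ge0.8k$ for $l=1,2$.

(b) If $1\le n\le6$ and $\mathsf C(u_n\mid D_2,\sigma)\ge k/10$, then $\mathsf C(u_{n+1},v'_{n+1}\mid D_1,\sigma)\ge0.8m$, and $\mathsf C(u_{n+2}\mid D_l,\sigma)\ge0.8k$ for $l=1,2$.

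*Proof:* (a) Apply Lemma 4 under the condition $(\sigma,u_{n+1})$, with

$$(y,z,M,V)=(v',w',X',D_1),\qquad z_*=Z'u_{n+1}+h.$$

Assumptions 2 and 3 follow from (6) and (8). We obtain $\mathsf I(v'_{n+1},w'_{n+1}:D_1\mid u_{n+1},\sigma)\ge0.9k$. By (6), $(D_2,u_{n+1},\sigma)$ nearly determines $(v'_{n+1},w'_{n+1})$. Two uses of (4) give, for $l=1,2$,

$$0.9k-O(\eta k)\le\mathsf I(D_1:D_2\mid u_{n+1},\sigma)\le\mathsf I(D_1:D_2\mid\sigma)+\mathsf C(u_{n+1}\mid D_l,\sigma).$$

Lemma 2 finishes this part.

(b) Apply Lemma 4 with $(y,z,M,V)=(u,v',Y',D_2)$ and $z_*=0$. By (4),

$$0.9m\le\mathsf I(u_{n+1},v'_{n+1}:D_2\mid\sigma)\le\mathsf I(D_1:D_2\mid\sigma)+\mathsf C(u_{n+1},v'_{n+1}\mid D_1,\sigma).$$

Lemma 2 gives the first claim. Since $\mathsf C(u_{n+2}\mid\sigma)\le8k=0.4m$, it follows that $\mathsf C(v'_{n+1}\mid u_{n+2},D_1,\sigma)\ge0.4m$. Part (a) gives the second claim. ∎

The next lemma shows that the protocol learns $u$ in successive stages.

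**Lemma 6.** Let $R=\lfloor L/6\rfloor-1$. There are times $t_0<\dots<t_R\le B$ such that, with $i=6s$ and $t=t_s$,

$$\mathsf C([v']_{i+5}\mid[u]_{i+6},D_1,\sigma_{t,i})<m/10\qquad(s\le R), \tag{11}$$

$$\mathsf C([u]_{i+10}\mid D_1,\sigma_{t,i+6})\ge0.8k\qquad(s<R). \tag{12}$$

Both agents send a bit during each interval $(t_s,t_{s+1}]$.

*Proof:* Put $\phi_s(t)=\mathsf C([u]_{6s+6}\mid D_2,\sigma_{t,6s})$. One further bit lowers $\phi_s$ by at most $O(\eta)$. Lemma 1 gives $\phi_s(B)=O(\eta k)$ for $s\le R$.

The tuple $(X,Y,Z,E)$ nearly determines $(D_2,\sigma_{0,0})$, because $u,v',w'$ are bounded by $m^{O(1)}$. Together with $[u]_6$, it nearly determines $h=Gu$. By (5), $\mathsf C(h\mid X,Y,Z,E)\ge k$. Hence $\phi_0(0)>k/4$.

Set $t_{-1}=0$. Suppose that $\phi_s(t_{s-1})>k/4$, and let $t=t_s$ be the first later time with $\phi_s(t)\le k/4$. Then

$$k/10\le\phi_s(t)\le k/4.$$

The upper bound and the contrapositive of Lemma 5(a), with $n=5$, give (11).

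Let $s<R$. The lower bound and Lemma 5(b), with $n=6$, give $\mathsf C([u]_{i+8}\mid D_2,\sigma_{t,i})\ge0.8k$. By (6), $([u]_{i+6},D_2,\sigma_{t,i})$ nearly determines $\sigma_{t,i+6}$. Therefore

$$\mathsf C([u]_{i+8}\mid D_2,\sigma_{t,i+6})\ge0.8k-\phi_s(t)-O(\eta k)\ge k/2. \tag{13}$$

In particular $\phi_{s+1}(t_s)\ge k/2$, which continues the induction. Apply Lemma 5(b) to (13), at level $i+6$ with $n=2$. This yields (12) and

$$\mathsf C([u,v']_{i+9}\mid D_1,\sigma_{t,i+6})\ge0.8m. \tag{14}$$

If only agent 2 spoke during $(t_s,t_{s+1}]$, then $(D_2,\pi_{t_s})$ would determine $\pi_{t_{s+1}}$. In that case $\phi_{s+1}$ could not fall from $k/2$ to $k/4$. If only agent 1 spoke, then $(D_1,\pi_{t_s})$ would determine $\pi_{t_{s+1}}$. Inequality (11) at stage $s+1$ would then bound the left side of (14) by $6k+m/10=0.4m$. Both cases are impossible. ∎

We can now prove the main theorem.

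**Theorem 1.** There are absolute constants $c_0,\gamma>0$ with the following property. Let $N\ge2$, $d\ge c_0$, $\kappa\ge d^{c_0}$ and $0<\varepsilon\le1/2$. If a protocol of cost $B$ solves problem (1) to accuracy $\varepsilon$, then:

(a) $B\ge\gamma\,d\min\{d,\Lambda\}\log\kappa$, whatever the number of rounds;

(b) $B\ge\gamma\,d^2\log\kappa$, if the protocol uses at most $\gamma\Lambda$ rounds.

Both bounds already hold for nonsingular square systems divided between two agents.

*Proof:* The parameters satisfy

$$k\ge d/23,\qquad JW\ge\tfrac1{10}\log\kappa,\qquad L\ge\tfrac\eta{40}\min\{d,\Lambda\}. \tag{15}$$

For the last inequality, note that $L\ge\min\{k,\log(\kappa/\varepsilon)/(10W)\}$. If $\log\kappa\le d^2$, then $W\le4(\log d)/\eta$. Otherwise $J\ge\eta\log\kappa/(20\log\log\kappa)\ge\eta d/20$.

If (3) fails, both conclusions follow from (15). We may therefore assume (3) and use the lemmas.

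(a) We show that every stage reveals new information about $Y''$. Define

$$v''=q^{j-6}(v-[Y]_{j-6}u)=Y''u+q^{-6}v', \tag{16}$$

$$\chi_s=\big(D_1,\ [Y]_{j-6},\ \pi_{t_s},\ [u,v'']_{6s+6}\big).$$

The tuple $(D_1,[Y]_{j-6},\Sigma)$ nearly determines $\chi_s$. By (9),

$$\mathsf C([Y'']_n\mid\chi_s)\ge nkm-O(\Delta)\qquad(n\le6). \tag{17}$$

Fix $s<R$. Write $i=6s$, $t=t_s$, $V=(Y'',[v']_{i+5})$ and $p=[u,v'']_{i+11}$.

By (16), $(D_1,\sigma_{t,i+6})$ nearly determines $(V,\chi_s)$. So (12) gives $\mathsf C([u]_{i+10}\mid V,\chi_s)\ge0.7k$. Apply Lemma 4 under the condition $\chi_s$, at level $i+6$, with

$$n=4,\qquad(y,z,M)=(u,v'',Y''),\qquad z_*=q^{-6}[v']_{i+5}.$$

Assumptions 2 and 3 follow from (16) and (17). Hence $\mathsf I(p:V\mid\chi_s)\ge0.9m$.

Next, $(Y'',\chi_s)$ nearly determines $\sigma_{t,i}$. Indeed, it gives $\Gamma$ and $\pi_t$ exactly. It gives $v'$ within $m^{O(1)}q^{-i}$ by (16), and then $w'$ by the third equation of (6). Thus (11) implies $\mathsf C(V\mid Y'',\chi_s)\le m/10+O(\eta k)$. By (4),

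$$\mathsf I(p:Y''\mid\chi_s)\ge0.8m-O(\eta k).$$

Since $\chi_{s+1}$ determines $(\chi_s,p)$, we obtain, with all errors absorbed,

$$\mathsf C(Y''\mid\chi_{s+1})\le\mathsf C(Y''\mid\chi_s)-0.7m.$$

Sum over $s<R$, and use $\mathsf C(Y''\mid\chi_0)\le6km$ and (17). As $R\ge L/7$,

$$2kL\le0.7mR\le O(\Delta)=O\Big(\frac B{JW}+\eta kL\Big).$$

For small $\eta$ this forces $B=\Omega(kLJW)$, and (15) proves (a).

(b) If $\Lambda\ge d$, the claim follows from (a). Otherwise, Lemma 6 shows that the speaker changes at least $R$ times. The protocol then uses at least $R/2\ge\eta\Lambda/560$ rounds. For $\gamma<\eta/560$ this contradicts the round limit, so (3) must fail. ∎

**Corollary 2. (Optimality of Preconditioning)** Fix $N\ge2$, and assume the conditions of Theorem 1 with $c_0$ enlarged so that $c_0\ge3/\gamma$. The optimal cost is

$$\Theta\big(d^2\log\kappa+d\log(1/\varepsilon)\big)$$

among all protocols when $\kappa/\varepsilon\ge d^d$. The same holds for every $\varepsilon\le1/2$ among protocols with at most $\gamma\Lambda$ rounds.

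*Proof:* Proposition 1 attains this cost in at most $3\Lambda/c_0\le\gamma\Lambda$ rounds. Theorem 1 gives the first term of the lower bound. For the second, take $\mathbf A=I$ and $\mathbf b$ uniform in the unit ball. With fixed randomness there are at most $2^B$ outputs, and each succeeds with probability at most $\varepsilon^d$. Hence $B\ge d\log(1/\varepsilon)-1$. ∎

## V. Applications

First, consider methods that transmit $p$-bit words, with $N$ fixed, $d$ large and $\kappa\ge d^d$. By Theorem 1(a), halving the residual takes $\Omega(\log\kappa/p)$ rounds in the worst case with matrix messages, as in IPG and IPG-SOR. Any initial transfer of data is included in this count. With vector messages, as in conjugate gradients, L-BFGS or ADMM, it takes $\Omega(d\log\kappa/p)$ rounds.

Next, Theorem 1(b) limits when superlinear convergence can begin. For every $\kappa\ge d^{c_0}$, a $t$-round protocol that sends fewer than $\gamma d^2\log\kappa$ bits cannot guarantee accuracy $\min\{1/2,\ \kappa d^{-t/\gamma}\}$.

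Finally, we return to the problem of Tsitsiklis and Luo [3], stated here on the unit ball.

**Corollary 3. (Convex Minimization)** Let $d$ be sufficiently large and $\varepsilon\le d^{-d}$. Two agents hold convex $1$-Lipschitz functions $f_1,f_2$ on the unit ball $\mathbb B\subset\mathbb R^d$. Finding an $\varepsilon$-minimizer of $f_1+f_2$ with probability at least $1/2$ requires $\Omega(d^2\log(1/\varepsilon))$ bits, even for quadratic functions. For all such convex functions, $O(d^2\log d\,\log(1/\varepsilon))$ bits suffice.

*Proof:* Take the square systems of Theorem 1 with $\kappa=1/(16\varepsilon)$, and set

$$f_i(y)=\tfrac14\|A_iy-b_i/\sqrt\kappa\|^2.$$

These functions are $1$-Lipschitz on $\mathbb B$, and both vanish at $x^*/\sqrt\kappa\in\mathbb B$. If $y$ is an $\varepsilon$-minimizer, then $\sqrt\kappa\,y$ is a $1/2$-solution. Theorem 1(a) gives the lower bound.

The upper bound is the classical center-of-gravity method with rounded cuts. Subtract constants so that $f_i(0)=0$. All parties maintain a convex body, initially $\mathbb B\times[-1,2]^2$. At its centroid $(y,s_1,s_2)$, each agent reports whether $f_i(y)\le s_i$. If one does not, it selects a halfspace through the centroid that contains its epigraph. Otherwise the server records the centroid and selects the halfspace on which $s_1+s_2$ is no larger.

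Use coordinates in which the body has mean zero and identity covariance. It then lies in the ball of radius $d+3$ [17]. For the selected halfspace $\{z:g^Tz\le0\}$ with $\|g\|=1$, transmit a unit vector $\hat g$ within $1/(10(d+3))$ of $g$. This takes $O(d\log d)$ bits. Keep the part of the body where $\hat g^Tz\le1/10$, which includes every point of the body in the selected halfspace.

In these coordinates, any halfspace containing a point at distance $t$ from the centroid contains at least a fraction $1/e-t$ of the volume [18]. Each cut therefore removes a constant fraction.

Consider the points of the initial body that lie in both epigraphs and satisfy $s_1+s_2\le\min(f_1+f_2)+\varepsilon$. Shrinking $\mathbb B$ toward a minimizer by the factor $\varepsilon/8$ shows that they occupy at least a fraction $(\varepsilon/12)^{d+2}$ of it. None is removed until one is recorded. After $O(d\log(1/\varepsilon))$ cuts, the recorded point with the smallest $s_1+s_2$ thus gives an $\varepsilon$-minimizer. ∎

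The lower bound also holds if only one agent must learn the answer, since forwarding it costs $O(d\log(1/\varepsilon))$ bits.

## VI. Conclusion

For large $d$ and $\kappa\ge d^{c_0}$, the $d^2\log\kappa$ bits of a full preconditioner cannot be avoided when $\kappa/\varepsilon\ge d^d$, or when the protocol uses at most $\gamma\Lambda$ rounds. In these ranges, sending one matrix and refining with it is optimal up to a constant for a fixed number of agents.

The constants in the proof are large, and the dependence on $N$ is not determined. For unrestricted rounds and $\Lambda$ much smaller than $d$, Theorem 1(a) does not match the upper bound, and this paper does not settle that range.
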